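# Longest-Chain SGD: The Time Complexity of Decentralized SGD under Random Compute and Communication Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth nonconvex stochastic optimization on a network where every gradient computation and every transmission takes a random time and may be aborted and restarted. The topology is arbitrary. The time distributions may be heavy-tailed or have an atom at infinity, and each worker has its own variance bound. For symmetric links, we determine the optimal time complexity of zero-respecting methods up to logarithmic factors. It is $\frac{L\Delta}{\varepsilon}t^*$, where $t^*$ is the time at which the spectral radius of an explicit $n\times n$ matrix reaches one. The upper bound is attained by Longest-Chain SGD, which has no leader and needs no knowledge of the distributions. A second method, given the distributions and free scheduling signals, sends one vector per message and loses a subpolynomial factor in $n$. The main step uses the Kahn–Kalai theorem to turn a first-moment condition into a round trip that succeeds with constant probability. As a consequence, methods confined to a spanning tree, which are nearly optimal for deterministic times, can be polynomially suboptimal for random times.

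## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_\xi[f(x;\xi)]\big\},$$
where $f$ is smooth and possibly nonconvex. There are $n\ge2$ workers, each of which can compute stochastic gradients of $f$. We ask how many seconds they need to find an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. Three methods lead up to our question.

### 1.1 Rennala SGD

Suppose compute times are fixed and communication is free. Rennala SGD [Tyurin and Richtárik, 2023] takes a step once about $\sigma^2/\varepsilon$ gradients at the current point have arrived, whoever computed them. It is optimal in this model.

### 1.2 MindFlayer SGD

Maranjyan et al. [2025] showed that waiting for a batch can be arbitrarily slow when compute times are random. Their MindFlayer SGD gives each computation a timeout and restarts it on expiry. They prove an upper bound on its time complexity with free communication. They leave two directions open: communication times, and workers with different variance bounds.

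### 1.3 Fragile SGD

For fixed compute and communication times, Tyurin and Richtárik [2024] select a *pivot* worker and aggregate gradients along a shortest-path tree. On symmetric networks their Fragile SGD is optimal up to a factor $\log n$.

It is tempting to combine the last two methods by putting a timeout on every link of a good tree. This can lose a polynomial factor. With random times, the useful routes and workers change from step to step, and nearly all of the gradients may come from workers that can rarely be reached.

## 2 Problem Setup and Contributions

Each worker and each directed link runs at most one *attempt* at a time.

- An attempt by worker $i$ to compute a stochastic gradient has a duration with distribution function $F_i$.
- An attempt to send a message from $i$ to $j$ has a duration with distribution function $G_{ij}=G_{ji}$.

The query point or message is fixed when the attempt starts. An attempt may be aborted at any moment, in which case it yields nothing. Durations are independent of each other and of the samples. Only finitely many attempts start in any bounded interval.

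We assume that durations have a positive lower bound and take it as the unit of time. Thus the distributions are arbitrary laws on $[1,\infty]$. A missing link has duration $\infty$, and so does computation at a server or switch. We assume that some worker can finish a computation.

Outside Section 6, a message may contain several vectors. We write $\ell:=\lceil\log_2 2n\rceil$. Constants denoted $c$ or $C$, or hidden in $O(\cdot)$, are universal.

Our contributions are the following.

- In Section 4 we define a *critical time* $t^*$ through a spectral radius.
- In Section 5 we prove that, when $L\Delta/\varepsilon\ge C\ell$, the optimal expected time of zero-respecting methods satisfies
$$\frac c\ell\cdot\frac{L\Delta}{\varepsilon}t^*\;\le\;T_{\rm opt}\;\le\;C\ell^3\log\Big(\frac{nt^*L\Delta}{\varepsilon}\Big)\cdot\frac{L\Delta}{\varepsilon}t^*.$$
This holds for every network, every choice of distributions and every choice of variance bounds. One method attains the upper bound without knowing the distributions.
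- In Section 6 we reduce messages to a single vector, at the price of a factor $n^{o(1)}$, knowledge of the distributions, and free scheduling signals.
- In Section 7 we give a network on which every zero-respecting method confined to a spanning tree loses a factor $n^{2/3}$, up to logarithms.

## 3 Related Work

The closest result is that of Tyurin and Richtárik [2024], whose guarantees are expressed through deterministic upper bounds on the times. Tyurin [2026] treats fixed bandwidths, and Tyurin [2025] treats time-varying speeds with free communication. Begunov and Tyurin [2026] prove a lower bound for sub-exponential compute times and methods that never abort. Even et al. [2024] and Liu et al. [2025] analyze particular methods on asynchronous or unreliable networks. We know of no earlier matching bounds for general random compute and communication times.

We borrow several ideas.

- The hard function and oracle are due to Carmon et al. [2020] and Arjevani et al. [2023]. Tyurin and Richtárik [2023, 2024] used them for time complexity.
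- The timeout sequence, and the restart comparison behind Lemma C.1, come from Luby et al. [1993].
- The longest-chain rule is that of Nakamoto [2008].
- Spread measures are used as in Talagrand [2010] and Frankston et al. [2021], together with the theorem of Park and Pham [2024].
- Section 6 draws on opportunistic routing [Biswas and Morris, 2005], routing landmarks [Thorup and Zwick, 2001], and time reversal in gossip [Censor-Hillel et al., 2012].

Reductions from summation to rumor spreading, such as that of Mosk-Aoyama and Shah [2008], wait until all inputs have spread. Here that time may be far larger than $t^*$.

## 4 Motivation and the Single Server Case

Throughout, $t$, $T$ and $\theta$ denote powers of two. Give a gradient of worker $i$ the weight
$$q_i:=\min\{1,\varepsilon/\sigma_i^2\},$$
where $\sigma_i^2$ is its variance bound. One useful step requires total weight about one. With its best timeout, worker $i$ produces in $t$ seconds the expected weight
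$$\mu_i(t):=q_i\max_{\theta\le t}\frac t\theta F_i(\theta).$$

**The space-time network.** A *slot* is an interval $[m\theta,(m+1)\theta]$ with $m\ge0$ an integer. The random directed graph $\mathcal N_t$ has vertices $(i,s)$ for $i\in[n]$ and $s\in\{0,\dots,t\}$, and two kinds of arcs.

- *Waiting arcs* $(i,s)\to(i,s+1)$ are always open.
- For each slot $[s,s+\theta]\subseteq[0,t]$ and each $i\ne j$, the *link arc* $(i,s)\to(j,s+\theta)$ is open with probability $G_{ij}(\theta)$, independently.

We say that $i$ *reaches* $j$ if there is an open path from $(i,0)$ to $(j,t)$. Let $P_{ij}(t)$ be the probability of this event. Define
$$\boxed{\;\lambda(t):=\text{spectral radius of }P(t)\operatorname{diag}\mu(t),\qquad t^*:=\min\{t:\lambda(t)\ge1\}.\;}$$
Since $P(2t)\ge P(t)$ and $\mu(2t)\ge2\mu(t)$ entrywise,
$$\lambda(2t)\ge2\lambda(t).\tag{1}$$

If all transmissions take one time unit, then $\lambda(t)=\sum_i\mu_i(t)$. For equal variances, $t^*$ is then, up to a constant, the per-step time bound of MindFlayer SGD with optimal thresholds. The first new case is a server with random links.

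**Proposition 4.1** (Proof in Appendix B). *Suppose node $n$ does not compute and all links are incident to it. Let $t_{\rm s}$ be the least $t$ with*
$$\max\Big\{\max_{i<n}\mu_i(t),\ \sum_{i<n}P_{in}(t)^2\mu_i(t)\Big\}\ge1.$$
*Then $t_{\rm s}/2\le t^*\le2t_{\rm s}$.*

The square appears because a worker must both receive the point and return its gradient.

For example, let each gradient take one second, let all variances equal $\sigma^2$, and put $S=\max\{1,\sigma^2/\varepsilon\}$. Let a transmission take one second with probability $\rho$ and never finish otherwise. Then $P_{in}(t)\asymp\min\{1,\rho t\}$, so
$$t^*\asymp\min\Big\{S,\ \max\Big\{1,\ \frac Sn,\ \Big(\frac{S}{n\rho^2}\Big)^{1/3}\Big\}\Big\}.\tag{2}$$
This can be much smaller than the time $1/\rho$ needed to contact any particular worker.

## 5 Longest-Chain SGD

List all slots by right endpoint, breaking ties in favor of shorter slots. Their lengths form the sequence $1,1,2,1,1,2,4,\dots$ of Luby et al. [1993]. All workers and links use these timeouts on a common clock.

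Each worker stores a point $x$, a *label* $(k,r)$, and a *table*. The height $k$ counts the steps that led to $x$, and the priority $r$ breaks ties. Labels are ordered lexicographically. Row $j$ of the table holds the number $N_j$ and the sum $v_j$ of the known gradients that worker $j$ computed under this label.

> **Algorithm 1: Longest-Chain SGD (worker $i$)**
>
> Start with $x^0$, label $(0,0)$ and an empty table. For each successive timeout $\theta$:
>
> 1. For $\theta$ seconds, attempt to compute a gradient at $x$ and to send the current state on every outgoing link. Abort unfinished attempts.
> 2. If the gradient was computed, add it to row $i$.
> 3. Process each received state. If its label is larger, adopt it. If its label is equal, keep the version of each row with the larger count.
> 4. If $Y:=\sum_jq_jN_j\ge1$, set $x\leftarrow x-\frac1{2LY}\sum_jq_jv_j$. Increase $k$ by one, draw a fresh uniform $r\in[0,1]$, and empty the table.
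>
> The first worker to reach height $K$ outputs a uniformly random point among its point's ancestors $x^0,\dots,x^{K-1}$.

The output can be carried as one extra vector by reservoir sampling.

### 5.1 Theoretical Analysis

**Assumption 5.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 5.2.** $f(x^0)-\inf f\le\Delta$, and $\varepsilon\le L\Delta$.

**Assumption 5.3.** Each attempt uses a fresh independent sample. The gradients of worker $i$ are unbiased and have variance at most $\sigma_i^2$.

#### 5.1.1 Convergence Theory

**Theorem 5.4** (Proof in Appendix E). *Under Assumptions 5.1–5.3, Algorithm 1 with $K=\lceil4L\Delta/\varepsilon\rceil$ outputs an $\varepsilon$-stationary point.*

#### 5.1.2 Time Complexity

**Theorem 5.5** (Proof in Appendix E). *In the setting of Theorem 5.4, the expected running time is*
$$O\Big(\frac{L\Delta}{\varepsilon}\,t^*\,\ell^3\log\frac{nt^*L\Delta}{\varepsilon}\Big).$$

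A method started at $x^0=0$ is *zero-respecting* if each worker's queries, messages and output use only coordinates that are nonzero in some vector it has computed or received. For the lower bound, we let the method know all distributions. It may also base each decision to start or abort on the entire past of the system.

**Theorem 5.6** (Proof in Appendix C). *Fix any distributions $F_i$ and $G_{ij}=G_{ji}$, and any $\sigma_i$. Suppose $L\Delta/\varepsilon\ge C\ell$. There are a function and oracles satisfying Assumptions 5.1–5.3 on which every zero-respecting method that outputs an $\varepsilon$-stationary point has expected running time at least*
$$\frac c\ell\cdot\frac{L\Delta}{\varepsilon}\,t^*.$$

The lower bound compares progress with a branching process, which is subcritical when $\lambda$ is small.

The converse is harder, because $\lambda(t)\ge1$ concerns only expectations. These might be dominated by very rare events. They might also describe information that keeps dispersing, whereas a step needs many gradients at one point to arrive at one worker. The following theorem removes both obstacles.

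**Theorem 5.7** (Round trips; proof in Appendix D). *There are a worker $a$ and a power of two $T_0=O(\ell^2t^*)$ with the following property. Let $B$ be the set of workers reached from $a$ in $\mathcal N_{T_0}$. Let $B'$ be the set of workers reaching $a$ in an independent copy. Then*
$$\mathbb P\Big(\sum_{i\in B\cap B'}\mu_i(T_0)\ge4\Big)\ge\frac18.$$
*Consequently, $t^\circ:=\min\{t:\max_j\sum_iP_{ij}(t)^2\mu_i(t)\ge1\}$ satisfies $t^*/2\le t^\circ\le C\ell^2t^*$.*

So the square law of Proposition 4.1 holds on every network, up to logarithms. The worker $a$ appears only in the analysis of Algorithm 1.

## 6 Hub SGD: One Vector per Message

A message of Algorithm 1 may contain $n+2$ vectors. Simply adding the rows of the table would count a gradient once for each route it took. Sending each gradient along a single route would give up the speed of flooding.

Hub SGD floods partial sums, called *packets*, until they arrive at a predictably congested vertex, called a *hub*. There they are added together and their other copies are cancelled. A hub may be badly placed for reaching the pivot. We show that reversing the paths into the hubs restores enough access to the pivot, at a polylogarithmic cost per merging round.

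> **Algorithm 2: Hub SGD (one iteration)**
>
> 1. The worker $a$ of Theorem 5.7 floods $x$ through $\mathcal N_{T_0}$.
> 2. Each reached worker $i$ attempts one gradient per slot of $[0,T_0]$. It forms the packet $q_iv_i$, of weight $q_iN_i$.
> 3. Run the merging rounds of Appendix F. They deliver to $a$ a sum $v$ of distinct packets, of total weight $Y\ge0$.
> 4. Set $x\leftarrow x-\dfrac{v}{2L\max\{1,Y\}}$.

Here the distributions are known, and time is charged only for computing and moving vectors. Scheduling signals are free. They consist of the counts $N_i$ and the indices of cancelled packets, and do not depend on gradient values.

**Theorem 6.1** (Proof in Appendix F). *Under Assumptions 5.1–5.3, a uniformly random iterate of Hub SGD is $\varepsilon$-stationary after*
$$\frac{L\Delta}{\varepsilon}\,t^*\cdot2^{O(\sqrt{\ell\log\ell})}\log^2(2t^*)$$
*seconds. Each message contains one vector, either an iterate or a positively weighted sum of gradients.*

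Theorem 5.6 covers this model too, so the bound is tight up to the last two factors.

## 7 Comparing to Fragile SGD

Take the complete graph with unit compute times and $\sigma_i^2/\varepsilon=n$. Let each transmission take one second with probability $1/n$ and never finish otherwise.

**Proposition 7.1** (Proof in Appendix B). *On this network, $t^*=O(\log n)$. On each of its spanning trees, $t^*=\Omega(n^{2/3})$.*

Up to logarithms and the common factor $L\Delta/\varepsilon$, we obtain the following times.

| Approach | Time |
|---|---|
| Fragile SGD bound, with each link replaced by its mean retry time | $n$ |
| Best zero-respecting method on a fixed spanning tree, with any timeouts | $n^{2/3}$ |
| Longest-Chain SGD | $1$ |
| Hub SGD | $n^{o(1)}$ |

The second row follows from Theorem 5.6, and a star attains it by (2) and Theorem 5.5.

## 8 Conclusion and Future Work

A single critical time describes the joint effect of topology, random computation, random communication, restarts and unequal variances. It is attained up to logarithms without learning the distributions or electing a leader.

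The logarithmic gap remains, and the lower bound is restricted to zero-respecting methods. Both bounds use symmetry of the links. For one-vector messages, we have not obtained a polylogarithmic overhead or removed the free signals, and we do not bound the cost of computing the hubs.

## A Auxiliary Results

### A.1 The space-time network

The *$\kappa$-fold* version of a random set is the union of $\kappa$ independent samples of it.

**(N1) Reversal.** Reflecting time and reversing all arcs preserves the law of $\mathcal N_t$, because $G_{ij}=G_{ji}$. Hence $P(t)$ is symmetric. Also $P_{ii}(t)=1$.

**(N2) Dilation.** If $h$ and $\kappa$ are powers of two, then $h$ consecutive $\kappa$-fold copies of $\mathcal N_t$ embed in $\mathcal N_{h\kappa t}$. To see this, multiply time by $\kappa$. A slot of length $\theta$ becomes an interval containing $\kappa$ slots of length $\theta$, and different original slots receive different new ones.

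**(N3) Execution.** In the order of Section 5, a slot ending by $s$ precedes every slot starting at or after $s$. So open paths are realized by actual sequences of transmissions. Executing all slots within $[0,V]$ takes at most $V(1+\log_2V)$ seconds.

**(N4) Short paths.** Any open path can be replaced by one with the same endpoints that uses at most $n-1$ of its link arcs. Simply wait at a worker instead of leaving and returning.

### A.2 Spread measures

Let $X$ be finite and $p\in[0,1]^X$. Let $X_p$ contain each $e\in X$ independently with probability $p_e$. Write $p(J)=\prod_{e\in J}p_e$. A family $\mathcal G$ *covers* $\mathcal H$ if every member of $\mathcal H$ contains a member of $\mathcal G$.

**Theorem A.1** [Park and Pham, 2024; in this form, Park and Vondrák, 2023, Theorem 1]. *Let $p\in(0,1)^X$, and let $\mathcal H$ consist of sets of size at most $s$. Suppose every cover $\mathcal G$ of $\mathcal H$ has $\sum_{J\in\mathcal G}p(J)>1/2$. Then the $(4\lfloor\log_22s\rfloor+7)$-fold version of $X_p$ contains a member of $\mathcal H$ with probability greater than $1/2$.*

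A measure $\mathfrak m$ on subsets of $X$ is *$p$-spread* if $\mathfrak m\{E:E\supseteq J\}\le p(J)$ for every nonempty $J$.

**Lemma A.2.** *Let $\mathfrak m$ be $p$-spread, supported on sets of size at most $s$, and of total mass at least $\eta\in(0,1]$. For a power of two $\kappa=O(\eta^{-1}\log 2s)$, the $\kappa$-fold version of $X_p$ contains a set in the support of $\mathfrak m$ with probability at least $1/2$.*

*Proof.* Elements with $p_e=0$ do not occur in the support, and elements with $p_e=1$ can be deleted from all sets. Every cover $\mathcal G$ of the support satisfies $\sum_{J\in\mathcal G}p(J)\ge\eta$.

Let $r=\lceil1/\eta\rceil$, and let $X_{p'}$ be the $r$-fold version of $X_p$. It contains $J$ whenever one of the $r$ samples does, so $p'(J)\ge1-e^{-rp(J)}$. By subadditivity,
$$\sum_{J\in\mathcal G}p'(J)\ge1-e^{-r\eta}>\tfrac12.$$
Apply Theorem A.1 to $p'$. ∎

### A.3 One SGD step

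**Lemma A.3.** *Let $v_i$ be a sum of $N_i$ fresh gradients of worker $i$ at $x$, with the counts $N_i$ fixed. Put $Y=\sum_iq_iN_i$, $w=\min\{1,Y\}$ and $x^+=x-\sum_iq_iv_i/(2L\max\{1,Y\})$. Then*
$$\mathbb Ef(x^+)\le f(x)-\frac w{8L}\big(3\|\nabla f(x)\|^2-\varepsilon\big).$$

*Proof.* The vector $\sum_iq_iv_i/\max\{1,Y\}$ has mean $w\nabla f(x)$. Since $q_i\sigma_i^2\le\varepsilon$, its variance is at most $\varepsilon Y/\max\{1,Y\}^2\le\varepsilon w$. Smoothness gives
$$\mathbb Ef(x^+)\le f(x)-\frac w{2L}\|\nabla f(x)\|^2+\frac1{8L}\big(w^2\|\nabla f(x)\|^2+\varepsilon w\big),$$
and $w^2\le w$. ∎

## B Proofs for Propositions in Sections 4 and 7

Concatenating paths through $j$ gives $P_{ik}(2t)\ge P_{ij}(t)P_{jk}(t)$. The spectral radius is monotone on nonnegative matrices, so for every $j$,
$$\lambda(2t)\ge\sum_iP_{ij}(t)^2\mu_i(t).\tag{3}$$

**Proof of Proposition 4.1.** Inequality (3) and $\lambda\ge\max_i\mu_i$ give $t^*\le2t_{\rm s}$.

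A path between distinct workers $i,k<n$ needs an open arc on each of the links $i\to n$ and $n\to k$. Thus $P_{ik}\le P_{in}P_{kn}$, and
$$\lambda(t)\le\max_{i<n}\mu_i(t)+\sum_{i<n}P_{in}(t)^2\mu_i(t).$$
One of these two terms is at least $1/2$ at $t^*$, and so at least $1$ at $2t^*$. ∎

**Proof of Proposition 7.1.** Here $\mu_i(t)=t/n$.

On the complete graph, use only unit slots. If $k$ workers have been reached, each other worker is reached in the next slot independently with probability at least $k/(2n)$. While $k<3n/4$, each slot therefore multiplies $k$ by a constant greater than one with constant probability. So for some $t=O(\log n)$ with $t\ge2$, all row sums of $P(t)$ are at least $n/2$. This gives $\lambda(t)\ge1$.

On a tree, each link has fewer than $2t$ slots, so $P_{ij}(t)\le p^{\operatorname{dist}(i,j)}$ with $p=2t/n$. Assume $p\le1/2$. Root the tree, let $\Pi$ be the 0–1 matrix of the parent map, and put $V=\sum_{k\ge0}p^k\Pi^k$. Passing through the lowest common ancestor shows that $P(t)\le VV^\top$ entrywise.

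Each row of $\Pi^k$ has at most one nonzero entry, so $\|\Pi^k\|\le\sqrt n$ and $\|V\|\le1+2p\sqrt n$. Hence
$$\lambda(t)\le\frac tn\Big(1+\frac{4t}{\sqrt n}\Big)^2,$$
which is less than one for $t\le cn^{2/3}$. ∎

## C Proof of Theorem 5.6

The next two lemmas hold for any method, conditionally on the history up to any stopping time. They concern only attempts started at or after that time.

**Lemma C.1.** *The expected number of gradients that worker $i$ completes within $t$ seconds is at most $4\mu_i(t)/q_i$.*

*Proof.* Let $r=\sup_{0<u\le t}F_i(u)/u$. Then $r\le2\max_{\theta\le t}F_i(\theta)/\theta$, and we may assume $r>0$. For a duration $Z\sim F_i$ and $u\le t$,
$$\mathbb E\min\{Z,u\}\ge\int_0^{\min\{u,1/r\}}(1-rs)\,ds\ge\frac{\min\{u,1/r\}}2\ge\frac{F_i(u)}{2r}.$$

For each attempt, let $u$ be the age at which it would be aborted, or the window would end, if it never finished. Given the past, $u$ is independent of the attempt's duration and sample. So its completion probability is at most $2r$ times the expected time it occupies. These times sum to at most $t$. ∎

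A *relay* is a sequence of successful transmissions along a walk, each starting no earlier than the previous one ends. The empty relay joins a worker to itself.

**Lemma C.2.** *A relay from $i$ to $j$ is completed within $t$ seconds with probability at most $P_{ij}(4t)$.*

*Proof.* For each directed link $e$ and each $\theta\le t$, take an independent sequence of coins with success probability $G_e(\theta)$. Let $I_{e,\theta}$ be the index of the first success, and put $W_e=\min_\theta\theta I_{e,\theta}$. We build both the real process and $\mathcal N_{4t}$ from these coins.

In the real process, consider attempts on $e$ that start once a relay from $i$ has reached its tail. An attempt still running at age $\theta/2$ has duration at most $\theta$ with conditional probability
$$\frac{G_e(\theta)-G_e(\theta/2)}{1-G_e(\theta/2)}\le G_e(\theta).$$
So we can arrange that the $m$-th such attempt finishes at an age in $(\theta/2,\theta]$ only if the $m$-th coin succeeds. These $m$ attempts occupy the link for at least $m\theta/2$ seconds. Crossing $e$ therefore takes at least $W_e/2$. Following first arrivals, a relay within $t$ seconds yields a path from $i$ to $j$ with $\sum_eW_e\le2t$.

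Generate $\mathcal N_{4t}$ in time order. Once the tail of $e$ is reached from $i$, use the coins of $(e,\theta)$ for the successive slots of length $\theta$ that start from then on. The head is reached within a further $\min_\theta\theta(I_{e,\theta}+1)\le2W_e$. So the same path reaches $j$ by time $4t$. ∎

**The instance.** Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By Carmon et al. [2020] and Arjevani et al. [2023, Lemma 2], there is $\varphi:\mathbb R^N\to\mathbb R$ such that:

- $\nabla\varphi$ is $152$-Lipschitz, $\varphi(0)-\inf\varphi\le12N$, and $\|\nabla\varphi\|_\infty\le23$;
- $\operatorname{prog}(\nabla\varphi(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla\varphi(x)\|>1$ whenever $\operatorname{prog}(x)<N$.

Take
$$N=\Big\lfloor\frac{L\Delta}{7296\,\varepsilon}\Big\rfloor,\qquad f(x)=\frac{608\,\varepsilon}{L}\,\varphi\Big(\frac{Lx}{304\sqrt\varepsilon}\Big).$$
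Assumptions 5.1 and 5.2 hold, and $\|\nabla f(x)\|^2>4\varepsilon$ if $\operatorname{prog}(x)<N$.

Worker $i$ returns $\nabla f(x)$ with coordinate $\operatorname{prog}(x)+1$, if it exists, multiplied by $\xi/\pi_i$. Here $\xi$ is Bernoulli with mean
$$\pi_i=\min\{1,2116\,\varepsilon/\sigma_i^2\}\le2116\,q_i.$$
This oracle is unbiased, with variance at most $2116\,\varepsilon(1-\pi_i)/\pi_i\le\sigma_i^2$.

**Levels.** A *win* is a completed gradient with $\xi=1$. Give each worker a level, initially zero, and update it as follows.

- A transmission raises the receiver's level, if it is lower, to the sender's level at the start of the attempt.
- A win raises the worker's level, if it is lower, to one more than its level at the start of the attempt.

By induction, a worker's level bounds $\operatorname{prog}$ of every vector it can use. Let $H(s)$ be the largest level at time $s$. An $\varepsilon$-stationary output requires $H\ge N$ at termination with probability at least $3/4$.

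Each win takes at least one second, so level $N$ needs at least $N$ seconds. This proves the theorem if $t^*<2^{16}$. Otherwise put $t=2^{-16}t^*$.

**Counting chains.** By Lemma C.1, the expected number of wins that worker $i$ starts and completes within $t$ seconds of a stopping time is at most
$$8464\,\mu_i(t)\le\mu_i':=2116\,\mu_i(4t).$$
Put $D'=\operatorname{diag}\mu'$ and $P'=P(4t)$. By (1) and $\lambda(t^*/2)<1$, the spectral radius $\lambda'$ of $P'D'$ is at most $2116\cdot2^{-13}<1/2$. Also $\mu_i'\le\lambda'$ for every $i$.

Fix a window $[s,s+t]$. A *chain* is a sequence of wins, started and completed in the window, with a relay from the completion of each to the start of the next.

Condition on the history up to a win at $i$. Apply Lemma C.2, and then Lemma C.1 at the first arrival at $j$. This shows that the expected number of possible successors at $j$ is at most $P'_{ij}\mu'_j$. By iterated conditioning, the expected number of chains of length $k$ is at most
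$$\mathbf 1^\top D'(P'D')^{k-1}\mathbf 1\le(\lambda')^{k-1}\sum_i\mu_i'\le n2^{-k}.$$
The first inequality uses the symmetry of $D'^{1/2}P'D'^{1/2}$.

Suppose $H(s+t)\ge H(s)+1+k$. Tracing the top level backwards gives successive wins that create the levels $H(s)+2,\dots,H(s)+1+k$. The first starts at level $H(s)+1$, hence after time $s$. These wins form a chain of length $k$. Therefore
$$\mathbb E[H(s+t)-H(s)]\le1+\sum_{k\ge1}\min\{1,n2^{-k}\}\le2\ell.$$

Let $m=\lfloor N/(4\ell)\rfloor$. Markov's inequality gives $\mathbb P(H(mt)\ge N)\le1/2$. So the method runs longer than $mt$ with probability at least $1/4$. When $L\Delta/\varepsilon\ge C\ell$, we have $mt=\Omega(L\Delta t^*/(\varepsilon\ell))$. ∎

## D Proof of Theorem 5.7

Put $t=t^*$, $P=P(t)$ and $D=\operatorname{diag}\mu(t)$.

**Step 1 (Normalization).** For $\alpha>0$, let $A_g=(\alpha PD)^gP$. By continuity, choose $\alpha$ so that the largest entry among $A_1,\dots,A_\ell$ equals one. The entries of $A_0=P$ are also at most one.

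Put $\nu_i=\alpha\mu_i(t)$. Then $\nu_i\le(A_1)_{ii}\le1$. Since $P\ge I$ entrywise, all entries of $(\alpha PD)^\ell$ are at most one. Hence $(\alpha\lambda(t))^\ell\le n$, and $\lambda(t)\ge1$ gives $\alpha\le2$.

Choose $1\le g\le\ell$ and workers $a,a'$ with
$$1=(A_g)_{aa'}=\sum_{b_1,\dots,b_g}P_{ab_1}\nu_{b_1}P_{b_1b_2}\cdots\nu_{b_g}P_{b_ga'}.\tag{4}$$

**Step 2 (A measure on itineraries).** Let $X$ consist of:

- the link arcs of $g+1$ consecutive copies of $\mathcal N_t$, numbered $0,\dots,g$, with their usual probabilities;
- *marks* $(r,b)$ for $1\le r\le g$ and $b\in[n]$, with probabilities $\nu_b$.

Set $b_0=a$ and $b_{g+1}=a'$. Give each sequence $(b_1,\dots,b_g)$ the weight $\prod_r\nu_{b_r}$, and sample the copies independently. Discard the outcome unless $b_r$ reaches $b_{r+1}$ in copy $r$ for every $r$. Otherwise choose one such path in each copy, shortened by (N4). Let $E$ consist of their link arcs and the marks $(r,b_r)$.

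This defines a measure $\mathfrak m$ on sets of size at most $(\ell+1)n$. By (4), its total mass is one.

**Step 3 (The measure is spread).** Fix a nonempty $J$ contained in some set of the support. Suppose its set $J_r$ of arcs in copy $r$ is nonempty. Let the earliest of them leave worker $u$ and the latest enter worker $u'$.

If the chosen path contains $J_r$, then three events occur: $b_r$ reaches $u$ before these arcs, the arcs are open, and $u'$ reaches $b_{r+1}$ after them. These events involve disjoint sets of slots. Their joint probability is at most
$$P_{b_ru}\;p(J_r)\;P_{u'b_{r+1}}.$$

To bound $\mathfrak m\{E\supseteq J\}$, substitute this expression for $P_{b_rb_{r+1}}$ in (4) in each such copy. Also fix $b_r=b$ whenever $(r,b)\in J$.

Now factor out $p(J)$. The remaining sum splits into a product at each fixed mark and at each copy that meets $J$. Every factor has the form
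$$\sum_{i_1,\dots,i_h}P_{ji_1}\nu_{i_1}\cdots\nu_{i_h}P_{i_hj'}=(A_h)_{jj'},\qquad0\le h\le g,$$
with $j$ and $j'$ fixed. Each factor is at most one by Step 1. Hence $\mathfrak m\{E\supseteq J\}\le p(J)$.

**Step 4 (A likely round trip).** By Lemma A.2, for a power of two $\kappa=O(\ell)$, the $\kappa$-fold sample contains an itinerary with probability at least $1/2$.

In this sample, let $B_0$ be the set reached from $a$ in copy $0$. Let $B_1$ be the set reaching $a'$ through copies $1,\dots,g$. These sets are independent of each other and of the marks. An itinerary includes a mark $(1,b)$ with $b\in B_0\cap B_1$, so
$$\frac12\le\mathbb E\min\Big\{1,\ \kappa\sum_{b\in B_0\cap B_1}\nu_b\Big\}.$$
With probability at least $1/4$, the second term of the minimum is at least $1/4$. Since $\alpha\le2$, on that event
$$\sum_{b\in B_0\cap B_1}\mu_b(t)\ge\frac1{8\kappa}.$$

An itinerary also joins $a$ to $a'$. By (N1), $a'$ reaches $a$ through $g+1$ further $\kappa$-fold copies with probability at least $1/2$, independently. When it does, all of $B_1$ reaches $a$.

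Let $h$ be the least power of two with $h\ge\max\{32,2\ell+1\}$, and put $T_0=h\kappa t$. By (N2), the outward and return networks embed in two independent copies of $\mathcal N_{T_0}$. Moreover $\mu(T_0)\ge32\kappa\,\mu(t)$. This proves the probability bound.

Taking expectations gives $\sum_iP_{ia}(T_0)^2\mu_i(T_0)\ge1/2$, so $t^\circ\le2T_0$. Inequality (3) gives $t^*\le2t^\circ$. ∎

## E Proofs for Longest-Chain SGD

### E.1 Proof of Theorem 5.4

Condition on all durations and priorities. They determine every label and count, and they determine the ancestry of the first point of height $K$, with ties broken by worker index. They are independent of the samples.

Each step of this ancestry uses distinct fresh gradients of total weight at least one. Summing Lemma A.3 with $w=1$ gives
$$\frac3K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon+\frac{8L\Delta}K\le3\varepsilon.\qquad∎$$

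### E.2 Proof of Theorem 5.5

Take $a$ and $T_0$ from Theorem 5.7, and imagine that the algorithm runs forever.

**Step 1 (The label of $a$ increases often).** Divide the slot axis into blocks of length $T_0$, and group the blocks into rounds of three. In a round, define:

- $B$, the set reached from $a$ in the first block;
- $N_i$, the number of successful computations of worker $i$ in slots of the second block;
- $B'$, the set reaching $a$ in the third block.

Call the round *good* if $\sum_{i\in B\cap B'}q_iN_i\ge1$.

Given $B$ and $B'$, this sum has mean at least $\sum_{i\in B\cap B'}\mu_i(T_0)$, and its variance is at most its mean. If the mean is at least $4$, Chebyshev's inequality bounds the probability of a value below one by $4/9$. By Theorem 5.7,
$$\mathbb P(\text{the round is good})\ge\tfrac1{16}.\tag{5}$$
These events are independent across rounds.

We claim that a good round increases the label of $a$. Suppose it does not. Labels never decrease, either in time or along transmissions. So every $i\in B\cap B'$ holds the label of $a$ throughout the second block, and adds its $N_i$ gradients to its row. This label is also the one held along the path from $i$ to $a$ in the third block, so the row arrives at $a$. The table of $a$ then has weight at least one, and $a$ takes a step. This is a contradiction.

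**Step 2 (Few labels share a height).** Let $U_k$ be the number of labels of height $k$ that $a$ ever holds. Each worker creates at most one label of each height, so all priorities can be sampled in advance.

Fix $k\ge1$. Condition on all durations and on the priorities of heights below $k$. A worker of height below $k$ has never received a state of height $k$ or more. So the conditioning determines who creates labels of height $k$, and when. It also determines when a relay from each such creation first reaches $a$.

Order these at most $n$ creations by that arrival time, breaking ties by worker index. Their priorities are still independent and uniform. The label of $a$ is always the largest label created in its causal past. Hence every label of height $k$ held by $a$ is a record in this order.

Record indicators are independent, with means $1,\frac12,\frac13,\dots$. Therefore
$$\mathbb E\,2^{U_k}\le\prod_{j\le n}\Big(1+\frac1j\Big)=n+1.$$
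The same bound holds for $U_0=1$. For $U=\sum_{k<K}U_k$, convexity gives $\mathbb E\,2^{U/K}\le n+1$.

**Step 3 (Running time).** If height $K$ has not been reached after $m$ rounds, then at most $U$ of them were good. By (5), Chernoff's bound and Markov's inequality, this has probability at most
$$e^{-m/128}+(n+1)\,2^{-m/(32K)}.$$
So the number of rounds has an exponential tail on the scale $K\ell$. By (N3), $m$ rounds take at most $3mT_0(1+\log_2(3mT_0))$ seconds. The expected time is therefore $O(K\ell T_0\log(K\ell T_0))$. Substituting $T_0=O(\ell^2t^*)$ finishes the proof. ∎

## F Proof of Theorem 6.1

Take $a$ and $T_0$ from Theorem 5.7, and put $\eta=1/(320\ell)$. Adding packets adds their weights.

Consider a family of packets, each located at a worker and each of weight at least $z$. Mark each packet independently with probability $\zeta=\min\{1,\beta z\}$, where $\beta\ge1$. The family is *$(T,\beta)$-viable* if, with probability at least $\eta$, the location of some marked packet reaches $a$ in one common copy of $\mathcal N_T$. Marks serve only to define viability and are not used in the protocol.

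**Lemma F.1** (One merging round). *There is a power of two $\kappa=O(\ell^3)$ with the following property. Given a $(T,\beta)$-viable family of $k\le n$ packets and an integer $M\ge1$, there is a protocol with one packet per message that takes $2MT(1+\log_2T)$ seconds. Outside an event of probability at most $n(T+1)e^{-M/8}$, it does one of the following, and which one is known in advance.*

1. *It delivers to $a$ a weight equal to a random variable $Y$ with $\mathbb E\min\{1,Y\}\ge\eta/(4\beta)$.*
2. *It produces a $(2\kappa T,4\kappa\beta)$-viable family of at most $k/M$ packets, which are sums of disjoint sets of old packets.*

*Proof.* **Step 1 (Hubs).** Order the vertices of $\mathcal N_T$ by time and then by worker index. For a packet $b$ at worker $i$, let $R_b$ be the set of vertices reachable from $(i,0)$.

We designate hubs recursively in this order. Say that $b$ is *live* at $y$ if $y\in R_b$ and $R_b$ contains no hub earlier than $y$. Put
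$$\operatorname{load}(y)=\sum_b\mathbb P(b\text{ is live at }y),$$
and make $y$ a hub if $\operatorname{load}(y)\ge M$. The set of hubs is deterministic.

A packet that is live at a hub is *absorbed* there. Each packet is absorbed at most once, so there are at most $k/M$ hubs.

**Step 2 (The protocol).** Execute each slot $2M$ times. At a non-hub vertex, assign each live packet its own repetition of every outgoing link arc. Once all slots ending at time $s$ have run, process the vertices of time $s$ in order. Cancel all other copies of any packet that is absorbed.

Unless some non-hub has more than $2M$ live packets, the packets behave exactly as if each had its own independent copy of $\mathcal N_T$. Surplus packets are dropped.

In the independent process, the number of live packets at a vertex is a sum of independent indicators. By Chernoff's bounds, outside an event of probability at most $n(T+1)e^{-M/8}$, no non-hub overflows and every hub absorbs at least half its load.

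**Step 3 (Direct delivery).** Return to the common copy in the definition of viability. Suppose that, with probability at least $\eta/2$, some marked $b$ has $(a,T)\in R_b$ and is not absorbed.

Let $u_b$ be the probability that $(a,T)\in R_b$ and $b$ is not absorbed. A union bound gives $\zeta\sum_bu_b\ge\eta/2$. In the independent process, each $b$ is delivered independently with probability $u_b$. Let $Y$ be the delivered weight.

For $y_b\in[0,1]$ we have $\min\{1,\sum_b y_b\}\ge1-\prod_b(1-y_b)$. Also $\min\{1,z\}\ge\zeta/\beta$. Hence
$$\mathbb E\min\{1,Y\}\ge1-\exp\Big(-\frac\zeta\beta\sum_bu_b\Big)\ge\frac\eta{4\beta}.$$
This is alternative 1.

**Step 4 (Reversing paths into hubs).** Otherwise, with probability at least $\eta/2$, some marked $b$ is absorbed and has $(a,T)\in R_b$.

Group the hubs by load into intervals $[m,2m)$, for $m=M,2M,4M,\dots$. There are at most $\ell$ groups. So for some group $W$, the following event $\mathcal E$ has probability at least $\eta/(2\ell)$: some marked $b$ is absorbed at a hub $w\in W$, and $(a,T)\in R_b$.

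The new packets are the sums absorbed at the hubs of $W$. By Step 2, each has weight at least $z'=mz/2$. It remains to prove that they are viable.

On $\mathcal E$, choose such $b$ and $w$, and an open path $Q$ from the starting vertex of $b$ to $w$. Choose also an open path from that vertex to $(a,T)$, and let $Q'$ be its part after its last vertex on $Q$. Then $Q$ and $Q'$ share no arc.

Take two consecutive copies of $\mathcal N_T$. Give each $w\in W$ a mark with probability $\min\{1,2m\zeta\}$. Let $E$ consist of:

- the mark of $w$;
- the reversed link arcs of $Q$, in the first copy;
- the link arcs of $Q'$, in the second copy.

Together with waiting arcs, these join the worker of $w$ to $a$: follow $Q$ backwards to the start of $Q'$, wait, and follow $Q'$. Let $\mathfrak m$ be the law of $E$ restricted to $\mathcal E$.

**Step 5 (The measure is spread).** Fix a nonempty $J$ contained in a set of the support. Let $J_1$ and $J_2$ be the arcs of the original network that correspond to its arcs in the first and second copies. They are disjoint, and $E\supseteq J$ requires all of them to be open. Hence
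$$\mathfrak m\{E\supseteq J\}\le p(J_1\cup J_2).\tag{6}$$
This suffices if $J$ contains no mark.

Suppose $J$ contains the mark of $w$. Let $y$ be the tail of the earliest arc of $J_1$, or let $y=w$ if $J_1$ is empty. The vertex $y$ is either $w$ or a non-hub, so $\operatorname{load}(y)<2m$.

If $E\supseteq J$, the chosen packet $b$ is live at $y$. It remains live at $y$ whichever arcs of $J_1\cup J_2$ are closed. Indeed, the part of $Q$ before $y$ avoids these arcs, and closing arcs cannot add a hub to $R_b$.

The event that $b$ is live at $y$ under every setting of these arcs is independent of their actual states and of the marks. Its probability is at most $\mathbb P(b\text{ is live at }y)$. Summing over $b$ gives
$$\mathfrak m\{E\supseteq J\}\le p(J_1\cup J_2)\,\zeta\operatorname{load}(y)\le p(J_1\cup J_2)\cdot2m\zeta.$$
Together with (6), this shows that $\mathfrak m$ is spread.

By (N4), shrink each $E$ to at most $n$ elements, keeping the mark and a path to $a$. This preserves spread. Apply Lemma A.2 with mass $\eta/(2\ell)$, which gives $\kappa=O(\ell^3)$. In the $\kappa$-fold sample, the worker of some marked hub reaches $a$ with probability at least $1/2\ge\eta$.

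By (N2), this network embeds in $\mathcal N_{2\kappa T}$. The mark probability is at most
$$\min\{1,2\kappa m\zeta\}\le\min\{1,4\kappa\beta z'\}.$$
This is alternative 2. ∎

**The initial family.** By (5), with probability at least $1/32$, the packets formed in lines 1–2 of Algorithm 2 have the following property. Conditionally on them, the packets located in an independent $B'$ have total weight at least one with probability at least $1/32$.

Cap the weights at one, ignore those below $1/(2n)$, and round the rest down to $\{1,\frac12,\dots,2^{-\ell}\}$. A total weight of at least one remains at least $1/4$. If each packet is marked with its rounded weight, then some marked packet lies in $B'$ with probability at least
$$\frac{1-e^{-1/4}}{32}\ge\frac1{160}.$$
There are at most $2\ell$ weight classes, so one of them is $(T_0,1)$-viable. The algorithm selects such a class from the counts. If none exists, it sets $Y=0$ and $v=0$.

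**Repeated merging.** Apply Lemma F.1 repeatedly with
$$M=\Big\lceil C\,2^{\sqrt{\ell\log_2\ell}}\log_2(nT_0)\Big\rceil.$$
Viable families are nonempty, so alternative 2 occurs at most $r=\lfloor\sqrt{\ell/\log_2\ell}\rfloor$ times before alternative 1 does. Throughout, $T\le\Gamma T_0$ and $\beta\le\Gamma$, where
$$\Gamma=(4\kappa)^r=2^{O(\sqrt{\ell\log\ell})}.$$
For large enough $C$, the total failure probability is at most
$$(r+1)\,n(\Gamma T_0+1)\,e^{-M/8}\le\frac\eta{8\Gamma}.$$
Thus each iteration satisfies
$$\delta:=\mathbb E\min\{1,Y\}\ge\delta_0:=\frac\eta{256\,\Gamma}.$$

**Convergence and time.** The choice of delivered gradients depends only on the durations in the current iteration. Even after a failure, no gradient is counted twice. So $Y$ is independent of the current point, and Lemma A.3 applies conditionally on the durations. Summing over $K=\lceil4L\Delta/(\delta_0\varepsilon)\rceil$ iterations gives
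$$\frac3K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon+\frac{8L\Delta}{\delta K}\le3\varepsilon.$$
Each iteration takes $O\big((r+1)M\Gamma T_0\log(\Gamma T_0)\big)$ seconds. Multiplying by $K$ and using $T_0=O(\ell^2t^*)$ proves the theorem. ∎
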